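# Unbiased Full Set Gradients in Constant Time and Memory without Mini-Batch Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Willette et al. (2023) proved that universally mini-batch consistent (UMBC) set encoders admit an unbiased estimator of the full set gradient with constant memory. Their estimator processes the entire set at every step, and it excludes self-attention between set elements. We remove both restrictions with a block jackknife of random order. The estimator is exactly unbiased for UMBC models and for Set Transformers of any depth. Its expected time and worst-case activation memory are independent of the set size. If the maps following the feature extractor are analytic, its variance is bounded independently of the set size as well. As the block size grows, it costs $1+o(1)$ times one ordinary subset gradient and attains the smallest possible variance per element read, including the leading constant. We also show that analyticity is necessary for bounded variance with exponential tails on the sample size, and that one ReLU in the decoder can force linear time.

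## 1 Introduction

Documents, point clouds and whole slide images give rise to sets that are too large to differentiate through. Training on a random subset is cheap but biased. Willette et al. (2023, Theorem 3.10) remove the bias for UMBC encoders by encoding all $N$ elements and back-propagating through a few.

They point out two limitations of this approach. First, each step takes time linear in $N$. Second, mini-batch consistency (MBC) is obtained through slots that do not depend on the input, so elements cannot attend to one another before pooling.

We show that an unbiased gradient requires neither a full pass nor an MBC architecture. Our estimator computes the ordinary gradient on one random block of $b$ elements. Occasionally it draws further blocks and adds a signed combination of the gradients on their unions. Our contributions are the following.

- We prove exact unbiasedness, constant expected time and constant activation memory for encoders with any number of self-attention layers.
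- For analytic models we bound the mean squared error by $\sigma^2/b+O(b^{-3/2})$, uniformly in $N$, where $\sigma^2$ is the variance of the influence function. Under $1/L$ residual scaling, the constants are also uniform in the depth $L$.
- We prove that the constant $\sigma^2$ is optimal and that the analyticity hypothesis is necessary for these guarantees.

## 2 Related Work

**Gradients for large sets.** Andreis et al. (2021) train on a single subset. Bronskill et al. (2021) and Willette et al. (2023) combine a full forward pass with a sampled backward pass. Recomputation gives exact gradients with little memory (Chen et al., 2016; Gao et al., 2021), and we use it as a subroutine. All of the unbiased methods in this group read the whole set.

**Multilevel debiasing.** Randomly selecting a term of a series is due to McLeish (2011) and Rhee & Glynn (2015). The antithetic estimator of Blanchet & Glynn (2015) already achieves finite variance and expected cost for a smooth function of one mean, with a heavy-tailed sample size. Hu et al. (2021) study such estimators in optimization.

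Self-attention is harder. On $n$ samples, antithetic differences have variance $O(n^{-2})$ and cost $n^2$, which leaves a squared logarithm in the complexity (Szpruch & Tse, 2019). Treating each layer as a nested expectation avoids this loss, but the cost is then exponential in depth (Syed & Wang, 2023; see Şen et al., 2026, for optimization). Our bound has neither loss. The multilevel methods do, however, require only finitely many derivatives.

**Series and jackknife estimators.** Randomly truncated Taylor series give light tails when the series converges at the unknown mean (Cesa-Bianchi et al., 2010). Chopin et al. (2024) choose the expansion point from a pilot sample, and note that finite variance is then not guaranteed. We need no expansion point. Our weights are those of the higher-order jackknife (Schucany et al., 1971), a form of Richardson extrapolation. Chassagneux et al. (2022) use extrapolation of fixed order for functionals of measures. The main new ingredient here is a dimension-free bound showing that jackknife increments decay geometrically in their order, with the block size held fixed.

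**Lower bounds.** Our optimality results adapt known arguments: the sequential information inequality of Wolfowitz (1947), its decision-tree counterpart (O'Donnell & Servedio, 2007), and the proof by Nacu & Peres (2005) that fast Bernoulli factories require analyticity.

## 3 Method

We first specify the models and the cost measure, then state the estimator and its guarantees. Appendix A contains the proofs.

### 3.1 Preliminaries

A set is stored as a list $X=(x_1,\dots,x_N)$ of points of a domain $\mathfrak X$, with empirical measure $\mu_X=N^{-1}\sum_a\delta_{x_a}$. For a finitely supported probability measure $\nu$, a point $x\in\mathfrak X$ and $l=1,\dots,L$, define

$$
\begin{aligned}
h_0(x)&=\phi(\theta,x),\\
z_l(x)&=\int\Psi_l(\theta,h_{l-1}(x),h_{l-1}(y))\,d\nu(y),\\
h_l(x)&=h_{l-1}(x)+\alpha_l\Phi_l(\theta,h_{l-1}(x),z_l(x)),\\
\mathcal L(\theta,\nu)&=\ell\Big(\theta,\int h_L\,d\nu\Big).
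\end{aligned}\tag{1}
$$

Here $\alpha_l>0$, the vector $\theta$ collects all parameters, and $\ell$ includes the decoder, label and loss. We fix $\theta$ and write $F(\nu)=\nabla_\theta\mathcal L(\theta,\nu)$. At kinks, $F$ is the output of back-propagation under any fixed convention. The **full set gradient** is $F(\mu_X)$.

UMBC models are the case $L=0$. The map $\phi$ returns an element's contributions to the attention numerators and denominators, and $\ell$ divides them and applies the remaining network.

For self-attention, $\Psi_l(\theta,h,h')$ lists $e^{\langle W^Qh,W^Kh'\rangle}(1,W^Vh')$ for each head, and $\Phi_l$ performs the division and the feed-forward block. Slots or inducing points that depend on the input can be carried as extra coordinates of $h_l$. Thus (1) includes the Set Transformer (Lee et al., 2019).

**Cost.** A *call* is one evaluation, or one vector-Jacobian product, of $\phi$, $\Psi_l$, $\Phi_l$ or $\ell$. Ordinary back-propagation on $n$ elements stores $O((L+1)n)$ hidden vectors and makes

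$$C(n)=2(Ln^2+Ln+n+1)$$

calls. *Activation memory* counts stored hidden vectors, beyond the workspace of one call and a constant number of gradient accumulators. As in Willette et al., the data and the index bookkeeping are not counted. We assume random access to $X$ and exact arithmetic.

Let $\mathcal P(E)$ be the simplex of probability measures on a finite set $E$. We write $\|\cdot\|$ for the Euclidean norm and $\|\eta\|_1=\sum_x|\eta(x)|$.

**Definition 3.1 (Analyticity).** $F$ is *$(M,R)$-analytic* if, for every finite $E\subset\mathfrak X$, it is smooth on $\mathcal P(E)$ up to the boundary and

$$\|D^jF(\nu)[\eta_1,\dots,\eta_j]\|\le M\,j!\,R^j\prod_{i=1}^j\|\eta_i\|_1$$

for all $j\ge1$, all $\nu\in\mathcal P(E)$ and all signed measures $\eta_i$ on $E$ of total mass zero. In that case we set

$$I_\nu(x)=DF(\nu)[\delta_x-\nu],\qquad \sigma^2(\nu)=\int\|I_\nu\|^2d\nu\le4M^2R^2 .$$

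### 3.2 A Jackknife of Random Order

Fix a block size $b$ and a number $q\in(0,1/4]$. We may assume $N=mb$: otherwise list every element $b$ times, which leaves $\mu_X$ unchanged.

Let $\pi$ be a uniformly random permutation of $[N]=\{1,\dots,N\}$, of which we generate only the entries we use. Put $B_i=\{(i-1)b+1,\dots,ib\}$ and

$$\mu_i=\frac1b\sum_{a\in B_i}\delta_{x_{\pi(a)}},\qquad \mu_A=\frac1{|A|}\sum_{i\in A}\mu_i .$$

Then $F(\mu_A)$ is the gradient of the unmodified network on a union of blocks. For $1\le j\le m$, define

$$\Delta_j=\frac1{(j-1)!}\sum_{\emptyset\ne A\subseteq[j]}(-1)^{j-|A|}|A|^{j-1}F(\mu_A),\qquad \gamma_j=\prod_{i=1}^{j-1}\Big(1-\frac im\Big).$$

The term $\Delta_1=F(\mu_1)$ is the usual subset gradient, and $\Delta_2$ is twice the antithetic difference. Independently of $\pi$, draw $K\ge1$ with $\Pr(K=j)=p_j=(1-q)q^{j-1}$, and return

$$\widehat G=\begin{cases}\Delta_1+\gamma_K\Delta_K/p_K,&2\le K\le m,\\ \Delta_1,&\text{otherwise.}\end{cases}$$

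**Theorem 3.2 (Main theorem).** *For every model (1) and every set $X$, the following hold.*

1. *$\mathbb E\widehat G=F(\mu_X)$.*
2. *The number $T$ of elements read satisfies $\mathbb ET\le b/(1-q)$, and $\Pr(T>jb)\le q^j$ for all integers $j\ge0$.*
3. *$\widehat G$ can be computed with at most $(1-2q)^{-3}C(b)+1$ expected calls, using activation memory $O\big(b(L+1)^2\log(2b(L+1))\big)$ on every run.*
4. *If $F$ is $(M,R)$-analytic and $\beta:=64R/\sqrt b\le q$, then*
$$\mathbb E\|\widehat G-F(\mu_X)\|^2\le\frac{\sigma^2(\mu_X)}b+3M^2\beta^3 .$$

Averaging over a random batch of training sets gives an unbiased gradient of the total loss. Parts 1 and 3 therefore extend the guarantee of Willette et al. from $L=0$ to every $L$.

Constant expected time alone could be obtained by computing the exact gradient very rarely, but the variance would then grow with $N$. Part 4 shows that our estimator pays no such price. With $q=\beta$, removing the bias adds only a fraction $O(b^{-1/2})$ to the cost of a subset gradient.

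### 3.3 Attention Networks Are Analytic

Call an argument of a map in (1) *reachable* if it occurs for some $\nu$, $x$ and $y$. The norm of a tuple is the sum of the norms of its entries.

**Assumption 3.3.** There are $r\in(0,1]$ and $\Lambda\ge1$ such that:

- the operator norm of $\partial_\theta\phi$, and the norms of $h_L$ and each $\Psi_l$, are at most $\Lambda$ at reachable arguments;
- each of $\Psi_l$, $\Phi_l$ and $\ell$ extends holomorphically to the complex $r$-neighborhood of its reachable arguments, with derivative of norm at most $\Lambda$.

Suppose $\phi$ and its Jacobian are bounded, and the other maps are real analytic near the closures of their reachable arguments. Those closures are compact by induction on $l$, so the assumption holds for some $r,\Lambda$. This covers softmax attention, GELU, SiLU, tanh, cross entropy, and layer normalization with a positive stabilizer. The feature extractor need not be smooth and may be a ReLU network.

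**Theorem 3.4.** *Under Assumption 3.3, $F$ is $(\Lambda/\varepsilon,\ e/\varepsilon)$-analytic, where*

$$\varepsilon=\frac r{24\Lambda^2}\exp\Big(-6\Lambda^2\sum_{l=1}^L\alpha_l\Big).$$

In particular, if $\alpha_l=1/L$ and $r,\Lambda$ are fixed, one block size serves all set sizes and all depths. The estimator then has bounded variance and makes $O(L)$ expected calls.

### 3.4 Optimality

A *procedure* for size $N$ knows $F$, reads entries of $X$ adaptively using internal randomness, and returns a vector $G$. Let $T$ be the number of distinct entries it reads. The procedure is *unbiased* if $\mathbb E[G\mid X]=F(\mu_X)$ for every $X\in\mathfrak X^N$.

**Theorem 3.5.**

1. *Let $F$ be $(M,R)$-analytic, and let the entries of $X$ be independent with a finitely supported law $\mu$. Any sequence of unbiased procedures with $\mathbb ET\le\tau$ satisfies*
$$\liminf_{N\to\infty}\mathbb E\|G-F(\mu_X)\|^2\ge\sigma^2(\mu)/\tau .$$
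2. *There is a UMBC model with one ReLU as its decoder for which, when $N$ is odd and $X$ is uniform on $\{-1,1\}^N$, every unbiased procedure satisfies*
$$\Big(\mathbb E\|G-F(\mu_X)\|^2+\tfrac14\Big)\,\mathbb ET\ge N/12 .$$
3. *Let $F$ be continuous on each $\mathcal P(E)$. Suppose that for every $N$ there is an unbiased procedure with $\mathbb E\|G\|^2\le V^2$ and $\Pr(T\ge n)\le c^2e^{-n/\tau}$, for all $X$ and all $n\ge0$. Then $F$ is $(cV(1+4\tau),\ 4e\tau)$-analytic.*

With $q=\beta$, the product of our expected number of reads and our mean squared error is at most $\sigma^2(\mu_X)+O(b^{-1/2})$. Since $\mathbb E\sigma^2(\mu_X)\to\sigma^2(\mu)$, this matches part 1 as $b\to\infty$.

Part 2 shows that the linear time of Willette et al. is unavoidable at bounded variance for arbitrary decoders. Part 3 and Theorem 3.2 together show that uniformly bounded second moments and exponential tails are attainable exactly for the gradients of Definition 3.1.

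## 4 Limitations and Future Work

The results are theoretical, and we report no experiments. The variance bound requires $b\ge2^{16}R^2$, a constant we have not optimized. Our bound on $R$ grows rapidly with the range of the attention logits and with $\sum_l\alpha_l$. A bound in terms of the attention weights on the given set would be more useful in practice.

The estimator also needs random access, whereas UMBC can process a stream. Finally, we prove no variance bound for models with only finitely many derivatives.

## 5 Conclusion

A jackknife of random order gives exactly unbiased full set gradients without mini-batch consistency, in expected time and activation memory independent of the set size. For analytic attention networks, it asymptotically matches the cost of biased subset training and the best variance available to any unbiased procedure reading as many elements.

## A Proofs

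For a random vector $Z$, write $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$.

### A.1 Proof of Theorem 3.2, Parts 1–3

**Unbiasedness.** By exchangeability, $\mathbb EF(\mu_A)$ depends only on $s=|A|$. Call it $f_s$, so that $f_m=F(\mu_X)$. Averaging over $K$ gives $\mathbb E\widehat G=\sum_{j=1}^m\gamma_j\mathbb E\Delta_j$. We have

$$\frac{\gamma_j}{(j-1)!}=\frac j{m^j}\binom mj,\qquad \binom mj\binom js=\binom ms\binom{m-s}{j-s}.$$

The coefficient of $f_s$ in $\mathbb E\widehat G$ is therefore

$$\frac1m\binom ms\sum_{j=s}^m(-1)^{j-s}\binom{m-s}{j-s}\,j\Big(\frac sm\Big)^{j-1}
=\frac1m\binom ms\,\frac d{dy}\Big[y^s(1-y)^{m-s}\Big]_{y=s/m}.$$

For $1\le s<m$, the function in brackets has an interior maximum at $s/m$, so the coefficient is $0$. For $s=m$ it is $1$.

**Reads.** Part 2 follows from $T\le bK$.

**Time and memory.** We first describe a slow way to compute a gradient on $n$ elements with very little memory. It uses two recursive routines, each of which makes one call of $\phi$ when $l=0$.

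The routine $\mathrm{Eval}(l,x)$ returns $h_l(x)$. It runs $\mathrm{Eval}(l-1,x)$, accumulates $z_l(x)$ by running $\mathrm{Eval}(l-1,y)$ and $\Psi_l$ for each $y$ in turn, and applies $\Phi_l$.

The routine $\mathrm{Back}(l,x,g)$ adds $(\partial_\theta h_l(x))^\top g$ to a global accumulator, as follows.

1. Recompute $h_{l-1}(x)$ and $z_l(x)$, and back-propagate $\alpha_lg$ through $\Phi_l$.
2. For each $y$, recompute $h_{l-1}(y)$, back-propagate through $\Psi_l$, and pass the adjoint of $h_{l-1}(y)$ to $\mathrm{Back}(l-1,y,\cdot)$.
3. Pass $g$, plus the adjoints collected for $h_{l-1}(x)$, to $\mathrm{Back}(l-1,x,\cdot)$.

Parameter adjoints are added to the accumulator as they arise. Correctness is the chain rule, and each level of recursion stores $O(1)$ vectors.

Let $c_l$ be the larger of the two call counts at level $l$. Then $c_0=1$ and

$$c_l\le(3n+2)c_{l-1}+2n+1\le8nc_{l-1}.$$

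The whole gradient thus takes $2nc_L+2\le(8n)^{L+1}$ calls and $O(L+1)$ vectors.

Choose an integer $J\ge7$ of order $(L+1)\log(2b(L+1))$ such that $(8jb)^{L+1}\le2^{j/2}$ for all $j>J$. Compute $\Delta_K$ one subset at a time, using ordinary back-propagation if $K\le J$ and the recursion otherwise. The memory is $O((L+1)Jb)$, as claimed.

Since $C(sb)\le s^2C(b)$ and $\sum_s\binom jss^2=j(j+1)2^{j-2}$, the expected number of calls in ordinary back-propagation, including those for $\Delta_1$, is at most

$$C(b)\sum_{j\ge1}p_j\,j(j+1)2^{j-2}=\frac{1-q}{(1-2q)^3}\,C(b).$$

The recursion contributes at most

$$\sum_{j>J}q^{j-1}2^j(8jb)^{L+1}\le4\sum_{j\ge8}2^{-j/2}<1.\qquad\blacksquare$$

### A.2 Proof of Theorem 3.2, Part 4

We express $\Delta_j$ through the $j$-th derivative of $F$, and then show that each of the $j$ directions contributes a factor of order $b^{-1/2}$. The first step is a multivariate form of a classical identity for derivatives of homogenized functions, known in one variable as Bol's identity.

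**Lemma A.1.** *For $t\in(0,1]^j$, let $s=\sum_it_i$ and $\nu_t=s^{-1}\sum_it_i\mu_i$. If $2\le j\le m$, then*

$$\Delta_j=\frac1{(j-1)!}\int_{(0,1]^j}\frac1s\,D^jF(\nu_t)[\mu_1-\nu_t,\dots,\mu_j-\nu_t]\,dt .$$

*Proof.* Let $H(t)=s^{j-1}F(\nu_t)$. It extends continuously to $[0,1]^j$ with $H(0)=0$, and its alternating sum over the vertices of the cube is $(j-1)!\Delta_j$.

Fix $t^0$ and put $\eta_i=\mu_i-\nu_{t^0}$. Since $\sum_it_i^0\eta_i=0$,

$$\nu_t-\nu_{t^0}=s^{-1}Y(t),\qquad Y(t)=\sum_i(t_i-t_i^0)\eta_i .$$

Taylor expansion of $F$ gives

$$H(t)=\sum_{k=0}^j\frac{s^{j-1-k}}{k!}D^kF(\nu_{t^0})[Y(t),\dots,Y(t)]+O(\|t-t^0\|^{j+1}),$$

with a smooth remainder. The terms with $k<j$ are polynomials in $t$ of degree at most $j-1$. Only the term $k=j$ therefore contributes to the mixed derivative at $t^0$:

$$\partial_1\cdots\partial_jH(t^0)=s(t^0)^{-1}D^jF(\nu_{t^0})[\eta_1,\dots,\eta_j].$$

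Integrate over $[\delta,1]^j$ and let $\delta\to0$. The limit is justified because $1/s$ is integrable for $j\ge2$. $\blacksquare$

The directions $\mu_i-\nu_t$ are not small in $\|\cdot\|_1$, so the gain must come from cancellation. Szpruch & Tse (2019) obtain cancellation at low order by deleting sample points. We use transpositions, which apply at every order and to sampling without replacement.

For a probability vector $w$ on $[N]$, write $\nu^w=\sum_aw_a\delta_{x_{\pi(a)}}$.

**Lemma A.2.** *Let $b\ge9R^2$, $j\ge1$ and $\lambda\ge1$. Let $v,w$ be deterministic probability vectors with entries at most $\lambda/(jb)$. Let $i_1,\dots,i_j\in[m]$, with no value occurring more than $\lambda$ times. Then*

$$\big\|D^jF(\nu^w)[\mu_{i_1}-\nu^v,\dots,\mu_{i_j}-\nu^v]\big\|_{L^2}\le M\,j!\Big(\frac{16R\lambda}{\sqrt b}\Big)^j .$$

*Proof.* Put $i_{j+k}=i_k$. For $k=1,\dots,2j$, draw $a_k$ uniformly from $B_{i_k}$ and $a_k'$ from $v$, independently of each other and of $\pi$. Define

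$$d_k=\delta_{x_{\pi(a_k)}}-\delta_{x_{\pi(a_k')}},\qquad
Q(\nu)=\big\langle D^jF(\nu)[d_1,\dots,d_j],\,D^jF(\nu)[d_{j+1},\dots,d_{2j}]\big\rangle .$$

By multilinearity, the square of the norm in the statement equals $\mathbb EQ(\nu^w)$. Set $W=Mj!(2R)^j$ and $\vartheta=2\lambda/\sqrt b$. We must show that

$$\mathbb EQ(\nu^w)\le W^2(4\vartheta)^{2j}.$$

Since $|Q|\le W^2$, we may assume $\vartheta<1$.

*Each isolated pair gains a factor $\vartheta$.* Fix the $4j$ drawn positions. Call $k$ *isolated* if $a_k$ and $a_k'$ each occur exactly once among them. Let $U$ be the set of isolated indices, and let $u=|U|$.

For $S\subseteq U$, compose $\pi$ with the disjoint transpositions $(a_k\ a_k')$, $k\in S$. This preserves the law of $\pi$, negates $d_k$ for $k\in S$, and leaves the other $d_k$ unchanged. It replaces $\nu^w$ by $\nu^w+\sum_{k\in S}\omega_kd_k$, where $\omega_k=w_{a_k'}-w_{a_k}$. Hence

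$$\mathbb E_\pi Q(\nu^w)=2^{-u}\,\mathbb E_\pi\sum_{S\subseteq U}(-1)^{|S|}Q\Big(\nu^w+\sum_{k\in S}\omega_kd_k\Big).$$

The sum is a mixed difference of order $u$, whose vertices are all probability measures. It is therefore bounded by the supremum, over probability measures, of the mixed derivative of $Q$ in the directions $\omega_kd_k$.

These directions have norm at most $2\lambda/(jb)$. The product rule gives $2^u$ terms. A term that places $k$ derivatives on the first factor is at most

$$M^2(j+k)!\,(j+u-k)!\,(2R)^{2j}\Big(\frac{2R\lambda}{jb}\Big)^u\le W^2\Big(\frac{6R\lambda}b\Big)^u\le W^2\vartheta^u .$$

Here we used $(j+k)!\le j!(3j)^k$ for $k\le2j$, and then $3R\le\sqrt b$. Thus $|\mathbb E_\pi Q(\nu^w)|\le W^2\vartheta^u$.

*Most pairs are isolated.* Reveal $a_1,\dots,a_{2j}$ and then $a_1',\dots,a_{2j}'$. Let $Z$ count the draws that repeat an earlier position. Given the past, the probability of a repeat is at most $2\lambda/b$ for $a_k$, and at most $4j\cdot\lambda/(jb)$ for $a_k'$. Both bounds are at most $\vartheta^2$, so

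$$\mathbb E\vartheta^{-2Z}\le(1+\vartheta^2\vartheta^{-2})^{4j}=4^{2j}.$$

A position drawn $n\ge2$ times accounts for $n-1\ge n/2$ repeats. At most $2Z$ pairs therefore fail to be isolated, which gives $u\ge2j-2Z$. It follows that $\mathbb E\vartheta^u\le(4\vartheta)^{2j}$. $\blacksquare$

**Lemma A.3.** *If $b\ge9R^2$, then $\|\Delta_j\|_{L^2}\le M\beta^j$ for $2\le j\le m$.*

*Proof.* For $t\in(0,1]^j$, put $\rho=\max_it_i$. Apply Lemma A.2 with $i_k=k$ and $\lambda=j\rho/s$, taking $v=w$ equal to $t_i/(sb)$ on $B_i$ for $i\le j$ and zero elsewhere. Lemma A.1 and Minkowski's inequality give

$$\|\Delta_j\|_{L^2}\le M\Big(\frac{16R}{\sqrt b}\Big)^jj^{j+1}\int_{(0,1]^j}\frac{\rho^j}{s^{j+1}}\,dt .$$

Split the cube according to its largest coordinate, and write the other coordinates as $\rho y_i$. The integral becomes

$$j\int_0^1\rho^{j-2}d\rho\int_{[0,1]^{j-1}}\Big(1+\sum_iy_i\Big)^{-j-1}dy\le\frac j{j-1}\cdot\frac1{j!},$$

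where we enlarged the inner domain to $[0,\infty)^{j-1}$. Since $j^j/j!\le e^{j-1}$,

$$\frac{j^{j+2}}{(j-1)\,j!}\le2je^{j-1}\le4^j\qquad(j\ge2).\qquad\blacksquare$$

**Completion of the proof.** The hypothesis $\beta\le q\le1/4$ implies $b\ge9R^2$. Write $\mu=\mu_X$ and $\sigma=\sigma(\mu)$. Taylor's formula gives

$$\Delta_1-F(\mu)=DF(\mu)[\mu_1-\mu]+\int_0^1(1-y)\,D^2F((1-y)\mu+y\mu_1)[\mu_1-\mu,\mu_1-\mu]\,dy .$$

The first term averages $b$ draws without replacement from the centered vectors $I_\mu(x_a)$. Its $L^2$ norm is thus at most $\sigma/\sqrt b$, which is itself at most $M\beta/32$.

For the second term, apply Lemma A.2 with $j=\lambda=2$, $i_1=i_2=1$ and $v$ uniform. All weights are at most $1/b$, and the resulting bound on the integral is $M\beta^2/4$.

Let $\overline G=\mathbb E[\widehat G\mid\pi]=\sum_{j\le m}\gamma_j\Delta_j$. Since $0\le\gamma_j\le1$, Lemma A.3 yields

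$$\|\overline G-F(\mu)\|_{L^2}^2\le\Big(\frac\sigma{\sqrt b}+\Big(\frac14+\frac43\Big)M\beta^2\Big)^2\le\frac{\sigma^2}b+M^2\beta^3 .$$

The randomness of $K$ contributes

$$\|\widehat G-\overline G\|_{L^2}^2\le\sum_{j\ge2}\frac{M^2\beta^{2j}}{(1-q)q^{j-1}}\le\frac43M^2\sum_{j\ge2}\beta^{j+1}\le2M^2\beta^3 .$$

The two errors are orthogonal, so adding the bounds proves part 4. $\blacksquare$

### A.3 Proof of Theorem 3.4

Fix a finite $E$, a measure $\nu\in\mathcal P(E)$ and a real unit vector $u$ in parameter space. For $\xi\in\mathbb C$ and $\eta\in\mathbb C^E$ with $|\xi|<\varepsilon$ and $\|\eta\|_1<\varepsilon$, run (1) with the substitutions

$$\theta\to\theta+\xi u,\qquad \nu\to\nu+\eta,\qquad h_0(x)\to\phi(\theta,x)+\xi\,\partial_\theta\phi(\theta,x)u .$$

Call the resulting states $h_l'$ and the resulting loss $\mathcal L'(\xi,\eta)$. Put $\varepsilon_l=\varepsilon+\max_{x\in E}\|h_l'(x)-h_l(x)\|$. We show by induction that the states are well defined and that

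$$\varepsilon_l\le2\Lambda\varepsilon\exp\Big(6\Lambda^2\sum_{k\le l}\alpha_k\Big)\le\frac r{12\Lambda}.$$

This holds for $l=0$. Given the bound at $l-1$, the arguments of $\Psi_l$ move by at most $2\varepsilon_{l-1}<r$. Since $\|\nu+\eta\|_1\le2$, the vector $z_l(x)$ moves by at most

$$4\Lambda\varepsilon_{l-1}+\Lambda\varepsilon\le5\Lambda\varepsilon_{l-1}.$$

The arguments of $\Phi_l$ then move by at most $6\Lambda\varepsilon_{l-1}<r$. Hence $\varepsilon_l\le(1+6\Lambda^2\alpha_l)\varepsilon_{l-1}$, which completes the induction.

Likewise, the arguments of $\ell$ move by at most $3\Lambda\varepsilon_L<r$. So $\mathcal L'$ is holomorphic and $|\mathcal L'-\mathcal L'(0,0)|\le\Lambda$.

Whenever $\nu+\eta\in\mathcal P(E)$, the chain rule gives $\partial_\xi\mathcal L'(0,\eta)=\langle u,F(\nu+\eta)\rangle$. In particular $F$ is smooth. For directions with $\|\eta_i\|_1=1$, apply Cauchy's estimate to $\mathcal L'(\xi,\sum_i\zeta_i\eta_i)$ on the polydisc $|\xi|<\varepsilon$, $|\zeta_i|<\varepsilon/j$. This gives

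$$|\langle u,D^jF(\nu)[\eta_1,\dots,\eta_j]\rangle|\le\frac\Lambda\varepsilon\Big(\frac j\varepsilon\Big)^j\le\frac\Lambda\varepsilon\,j!\Big(\frac e\varepsilon\Big)^j .$$

Taking the supremum over $u$ finishes the proof. $\blacksquare$

### A.4 Proof of Theorem 3.5

Let the entries of $X$ be independent with a finitely supported law $\mu$. Given the internal randomness and the entries read so far, the unread entries remain independent with law $\mu$.

For a real function $g$ with $\int g\,d\mu=0$, let $S_N=\sum_ag(x_a)$. Let $S$ be the same sum restricted to the entries read. Then $S$ is a stopped martingale, so $\mathbb ES=0$ and $\mathbb ES^2=\mathbb ET\int g^2d\mu$.

We may assume that $G$ has a finite second moment. For each coordinate $k$, unbiasedness and the independence of the unread entries give

$$\mathbb E[F_k(\mu_X)S_N]=\mathbb E[G_kS_N]=\mathbb E[G_kS].$$

By Cauchy–Schwarz and the law of total variance,

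$$\big(\mathbb E[F_k(\mu_X)S_N]\big)^2\le\Big(\mathbb E|G_k-F_k(\mu_X)|^2+\operatorname{Var}F_k(\mu_X)\Big)\,\mathbb ET\int g^2d\mu .\tag{2}$$

**Part 1.** Take $g$ to be the $k$-th coordinate of $I_\mu$. Then

$$F_k(\mu_X)=F_k(\mu)+S_N/N+O(\|\mu_X-\mu\|_1^2).$$

The remainder has $L^2$ norm $O(1/N)$ because $\mu$ has finite support. Hence $\mathbb E[F_k(\mu_X)S_N]\to\int g^2d\mu$ and $\operatorname{Var}F_k(\mu_X)\to0$. Substitute into (2) and sum over $k$.

**Part 2.** With constant keys, UMBC attention computes the mean $\bar x$. Use the decoder $\mathrm{ReLU}(\bar x+\theta)$ and the absolute error with label $-1$. For odd $N$, the loss is differentiable at $\theta=0$. Its derivative is $\mathbf 1\{\bar x>0\}$, which has variance $1/4$.

Take $g(x)=x$. Hölder's inequality and $\mathbb ES_N^4\le3N^2$ give

$$\mathbb E[\mathbf 1\{\bar x>0\}S_N]=\tfrac12\mathbb E|S_N|\ge\frac{(\mathbb ES_N^2)^{3/2}}{2(\mathbb ES_N^4)^{1/2}}\ge\sqrt{N/12}.$$

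The claim follows from (2).

**Part 3.** Fix a finite $E$ and a size $N$. For $y\in E^n$, let $g_n(y)$ be the expectation of $G\,\mathbf 1\{T=n\}$ over the internal randomness, when the successive new entries read have the values $y_1,\dots,y_n$. Define the polynomial

$$P_N(\zeta)=\sum_{n=0}^N\sum_{y\in E^n}g_n(y)\prod_{i=1}^n\zeta(y_i),\qquad\zeta\in\mathbb C^E .$$

For $\nu\in\mathcal P(E)$, unbiasedness gives $P_N(\nu)=\mathbb E_{X\sim\nu^{\otimes N}}F(\mu_X)$. By continuity and the law of large numbers, this tends to $F(\nu)$.

Suppose $0<\|\zeta\|_1<1+1/(4\tau)$, and draw the entries of $X$ from $|\zeta|/\|\zeta\|_1$. By Cauchy–Schwarz,

$$\|P_N(\zeta)\|\le\sum_n\|\zeta\|_1^n\,\mathbb E\big[\|G\|\mathbf 1\{T=n\}\big]\le cV\sum_{n\ge0}e^{-n/(4\tau)}\le cV(1+4\tau).$$

By Montel's theorem, a subsequence of $(P_N)$ converges on this ball to a holomorphic function with the same bound. The limit agrees with $F$ on $\mathcal P(E)$. Cauchy's estimate with radii $1/(4\tau j)$, as in A.3, gives the stated constants. $\blacksquare$

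## B Optimization

Let $\mathcal J(\theta)\ge0$ be the average full set loss over a training collection, and suppose its gradient is $\varsigma$-Lipschitz. Assume that, at every $\theta$, the gradient for each training example is $(M,R)$-analytic, and that the full set gradients have variance at most $v_0$ across examples.

Take $\beta\le q\le1/4$ and apply the estimator to a uniformly chosen example. By Theorem 3.2, the result is unbiased for $\nabla\mathcal J$, with variance at most

$$v=v_0+4M^2R^2/b+3M^2\beta^3 .$$

The standard analysis of stochastic gradient descent (Ghadimi & Lan, 2013) now applies. With step size $\eta\le1/\varsigma$, smoothness gives

$$\mathbb E\mathcal J(\theta_{t+1})\le\mathbb E\mathcal J(\theta_t)-\frac\eta2\mathbb E\|\nabla\mathcal J(\theta_t)\|^2+\frac{\varsigma\eta^2v}2 .$$

Summing over $n$ steps yields

$$\frac1n\sum_{t=1}^n\mathbb E\|\nabla\mathcal J(\theta_t)\|^2\le\frac{2\mathcal J(\theta_1)}{\eta n}+\varsigma\eta v .$$

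With $\eta$ of order $\epsilon^2$, the right side is at most $\epsilon^2$ after $O(\epsilon^{-4})$ steps. Each step makes at most $8C(b)+1$ expected calls, so the total expected cost of reaching this accuracy does not depend on the sizes of the training sets.
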